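# THE BEST APPROXIMATION RATIO OF SEMIDEFINITE RELAXATIONS FOR STANDARD BI-QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Standard Bi-Quadratic Optimization Problem (StBQP) asks for the minimum of a bi-quadratic form over two simplices, here with $n$ vertices each. For every fixed integer $D\ge4$, we construct a linear relaxation of size $3n^D$ whose rounding attains the relative approximation ratio $\rho_D=(1-1/\lfloor D/2\rfloor)(1-1/\lceil D/2\rceil)$. We then show that any larger constant ratio requires size $\Omega((n/\log n)^{D+1})$ from every semidefinite relaxation whose feasible set does not depend on the objective. No complexity hypothesis is used. For a fixed number $d$ of simplices and any ratio in $(2^{-d},1)$, the optimal size exponent is determined within an additive $d(d+1)$. Finally, for small fixed $\varepsilon$, StBQP can be solved to ratio $1-\varepsilon$ in time polynomially smaller than the size of any such relaxation with that ratio.

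**Key words:** *standard multi-quadratic optimization, relative approximation ratio, semidefinite programming relaxation, positive semidefinite rank, sums of squares*

**Mathematics Subject Classification:** *90C22, 90C26, 90C59*

## 1 Introduction

The Standard Multi-Quadratic Optimization Problem (StMQP) is

$$\begin{array}{ll}\min & p_{\mathcal A}(x):=\sum a_{i_1j_1\dots i_dj_d}\,x^{(1)}_{i_1}x^{(1)}_{j_1}\cdots x^{(d)}_{i_d}x^{(d)}_{j_d}\\ \text{s.t.} & x=(x^{(1)},\dots,x^{(d)})\in\Delta_n\times\dots\times\Delta_n,\end{array}\tag{1.1}$$

where $\Delta_n=\{x\in\Re^n_+\mid\sum_i x_i=1\}$ and the tensor $\mathcal A$ is symmetric in each pair of indices. The case $d=2$ is StBQP, which models portfolio selection with two interacting groups of securities [3]. We take simplices of equal dimension. Smaller ones can be enlarged by repeating an index.

Write $p^{\min}_{\mathcal A}$ and $p^{\max}_{\mathcal A}$ for the extreme values of the objective. A feasible point $\hat x$ has *relative approximation ratio* $\rho$ if

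$$p^{\max}_{\mathcal A}-p_{\mathcal A}(\hat x)\ge\rho\,(p^{\max}_{\mathcal A}-p^{\min}_{\mathcal A}).$$

Ling, Zhang and Qi [15, Theorem 4.3] reached the ratio $\Omega((\log n/n)^3)$ for StBQP in polynomial time. They asked whether the polynomial time approximation scheme (PTAS) known for one simplex [2, 10] extends to several. Ling, He and Qi [13] showed that it does; see also [1, 14]. By [13, Theorem 4.2], the grids with denominators $r$ and $s$ give the ratio $1-1/r-1/s$. The associated linear relaxation has size $O(n^{r+s})$ and certifies the ratio $(r-1)(s-1)/(rs+1)$. This leaves open how good a ratio can be obtained from a relaxation of a given size, and whether semidefinite constraints help.

Size lower bounds are known for linear [5, 11] and semidefinite [12] relaxations of constraint satisfaction problems. Those results lose a constant factor in the exponent, so they do not identify the best ratio at a given size. Unconditional bounds have gained in interest since the Exponential Time Hypothesis was reported to be false in 2026 (see [16, 20]).

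We settle the question for StBQP. For every real $e\ge4$, the best constant ratio of semidefinite relaxations of size $O(n^e)$, in the sense of Definition 2.1, is exactly

$$\rho_D:=\Big(1-\frac1{\lfloor D/2\rfloor}\Big)\Big(1-\frac1{\lceil D/2\rceil}\Big),\qquad D=\lfloor e\rfloor, \tag{1.2}$$

and a linear program attains it. For general $d$ the relevant exponent is

$$G(d,\rho):=\min\Big\{r_1+\dots+r_d\ \Big|\ r_j\in\mathbb Z_{\ge1},\ \prod_{j=1}^d(1-1/r_j)\ge\rho\Big\}.$$

For $2^{-d}<\rho<1$, the ratio $\rho$ requires size $\Omega((n/\log n)^{G(d,\rho)})$, and size $n^{G(d,\rho)+d(d+1)}$ suffices. By concavity of $\log(1-1/r)$,

$$\frac d{1-\rho^{1/d}}\le G(d,\rho)\le d\Big\lceil\frac1{1-\rho^{1/d}}\Big\rceil,\qquad\text{so}\qquad G(d,1-\varepsilon)=\frac{d^2}\varepsilon+O_d(1).\tag{1.3}$$

The lower bound has two ingredients. The first is a nonnegative sum of pairwise terms in $k$ variables that is not a sum of squares of functions built from $k-1$ variables at a time. We obtain it from a lattice with a deep hole. The second is a version of the lifting theorem of Lee, Raghavendra and Steurer [12] with no loss in the exponent.

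As for notation, $[n]=\{1,\dots,n\}$, $\mathcal S^M$ is the space of symmetric matrices of order $M$, $\mathcal S^M_+$ is its positive semidefinite cone, and $\bullet$ is the entrywise inner product. The *empirical point* of $(i_1,\dots,i_r)\in[n]^r$ is $(e_{i_1}+\dots+e_{i_r})/r\in\Delta_n$. Implied constants never depend on $n$.

Section 2 gives the linear relaxations. Section 3 constructs the pairwise functions, and Section 4 proves the main theorems. A faster approximation algorithm is described in Section 5.

## 2 Bounds Based Upon Linear Programming

For feasible $x$, let $Z(x)=\bigotimes_j x^{(j)}(x^{(j)})^\top$, so that $p_{\mathcal A}(x)=\mathcal A\bullet Z(x)$.

**Definition 2.1.** A *semidefinite relaxation of size $M$* of (1.1) consists of an affine subspace $\mathcal L\subseteq\mathcal S^M$ and an affine map $\Pi$, both independent of $\mathcal A$, such that $\Pi(\mathcal L\cap\mathcal S_+^M)$ contains $Z(x)$ for every feasible $x$. It yields the lower bound

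$$v_{\mathcal A}=\inf\{\mathcal A\bullet\Pi(Y)\mid Y\in\mathcal L\cap\mathcal S^M_+\}\le p^{\min}_{\mathcal A}.$$

It is *linear* if $\mathcal L$ consists of diagonal matrices. It has *ratio* $\rho$ if

$$p^{\max}_{\mathcal A}-p^{\min}_{\mathcal A}\ge\rho\,(p^{\max}_{\mathcal A}-v_{\mathcal A})\quad\text{for all }\mathcal A .$$

Several matrix inequalities count with the sum of their orders. The definition covers the moment, sum-of-squares and Pólya hierarchies. It imposes no symmetry, and it does not require the relaxation to be efficiently constructible.

Our relaxation for StBQP supplements the one of [13] with two very unbalanced distributions of the same size.

**Theorem 2.2.** *Let $d=2$, $r,s\ge2$ and $D=r+s$. There is a linear relaxation of size $3n^D$ from which one obtains, in polynomial time for fixed $D$, a feasible pair with $r\hat x,s\hat y\in\mathbb Z^n$ and*

$$p^{\max}_{\mathcal A}-p_{\mathcal A}(\hat x,\hat y)\ge\Big(1-\frac1r\Big)\Big(1-\frac1s\Big)(p^{\max}_{\mathcal A}-v_{\mathcal A}).$$

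*In particular, both the relaxation and the pair have ratio $(1-1/r)(1-1/s)$.*

*Proof.* The variables are probability distributions

$$\pi\ \text{ on }[n]^r\times[n]^s,\qquad\pi'\ \text{ on }[n]^{D-1}\times[n],\qquad\pi''\ \text{ on }[n]\times[n]^{D-1}.$$

Denote their coordinates by $(i_1,i_2,\dots;k_1,k_2,\dots)$. We require each distribution to be invariant under permutations within either group. We also require that $\pi$ and $\pi'$ give the same law to $(i_1,i_2;k_1)$, and that $\pi$ and $\pi''$ give the same law to $(i_1;k_1,k_2)$. The map $\Pi$ returns the law of $(i_1,i_2;k_1,k_2)$ under $\pi$. Independent sampling from $x$ and $y$ shows that this is a relaxation.

Let $b_{ijkl}=p^{\max}_{\mathcal A}-a_{ijkl}$. The form $q$ of this tensor equals $p^{\max}_{\mathcal A}-p_{\mathcal A}\ge0$ on the feasible set. For an optimal solution of the relaxation, put

$$\alpha=\mathrm E\,b_{i_1i_2k_1k_2},\quad\beta=\mathrm E\,b_{i_1i_2k_1k_1},\quad\beta'=\mathrm E\,b_{i_1i_1k_1k_2},\quad\gamma=\mathrm E\,b_{i_1i_1k_1k_1}.$$

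Then $\alpha=p^{\max}_{\mathcal A}-v_{\mathcal A}$. Averaging $q\ge0$ over the empirical points of samples from $\pi'$ and from $\pi''$ gives

$$(D-2)\beta+\gamma\ge0,\qquad(D-2)\beta'+\gamma\ge0 .$$

The weights $(r-1)/(D-2)$ and $(s-1)/(D-2)$ sum to one, so $(r-1)\beta+(s-1)\beta'+\gamma\ge0$. The empirical points $(x,y)$ of a sample from $\pi$ therefore satisfy

$$rs\,\mathrm E\,q(x,y)=(r-1)(s-1)\alpha+(r-1)\beta+(s-1)\beta'+\gamma\ge(r-1)(s-1)\alpha .$$

Take for $(\hat x,\hat y)$ the best of these points. □

For other values of $d$, the known relaxations of Pólya type [2, 13] suffice for our purpose.

**Proposition 2.3.** *For $d\ge1$ and $0<\rho<1$, problem (1.1) has a linear relaxation with ratio $\rho$ and size $n^{G(d,\rho)+d(d+1)}$. For $d=1$, size $n^{G(1,\rho)}$ suffices.*

*Proof.* Use one distribution on $\prod_j[n]^{t_j}$, invariant under permutations within each group. Let $\Pi$ return the joint law of the first two coordinates of all groups. In terms of the empirical points $x^{(j)}$, this law is

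$$\mathrm E\bigotimes_{j=1}^d\frac{t_j\,x^{(j)}(x^{(j)})^\top-\sum_ix^{(j)}_ie_ie_i^\top}{t_j-1}.$$

On expanding the product, $p^{\max}_{\mathcal A}-v_{\mathcal A}$ becomes a signed combination of averages of $p^{\max}_{\mathcal A}-p_{\mathcal A}$. Each average lies in $[0,p^{\max}_{\mathcal A}-p^{\min}_{\mathcal A}]$. The positive coefficients sum to

$$\kappa=\frac12\Big(1+\prod_j\frac{t_j+1}{t_j-1}\Big),$$

so the ratio is at least $1/\kappa$. For $d=1$ this equals $1-1/t_1$.

In general, let $(r_j)$ attain $G(d,\rho)$, and put $t_j=r_j+d+1$ and $u=\sum_j1/(r_j+d)$. Then $\log\kappa\le u+\log\cosh u\le u+u^2/2$. Moreover,

$$\sum_j\frac1{r_j}-u\ge d\sum_j\frac1{(r_j+d)^2}\ge u^2 .$$

Hence $\log\kappa\le\sum_j1/r_j\le\log(1/\rho)$. □

## 3 Pairwise Functions and Local Sums of Squares

For a finite set $\Omega$, let $V_t(\Omega^P)$ be the linear span of the real functions on $\Omega^P$ that depend on at most $t$ coordinates. A *pseudo-expectation of order $t$* is a linear functional $\tilde{\mathrm E}$ on all real functions on $\Omega^P$ such that

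$$\tilde{\mathrm E}\,1=1\qquad\text{and}\qquad\tilde{\mathrm E}\,g^2\ge0\quad\text{for all }g\in V_t(\Omega^P).$$

Its restriction to any $t$ coordinates is a true expectation, since every nonnegative function of those coordinates is the square of another.

Fawzi, Saunderson and Parrilo [7] proved that every nonnegative quadratic form on $\{-1,1\}^k$ is a sum of squares of elements of $V_{\lceil k/2\rceil}$. Over large alphabets, even $V_{k-1}$ is not enough. Our use of a dense lattice to show this is inspired by the work of Khot and Naor on flat tori [9].

**Theorem 3.1.** *For every $k\ge3$ there are a finite set $\Omega$ and a nonnegative function $f(x)=\sum_{i<j}f_{ij}(x_i,x_j)$ on $\Omega^k$ that is not a sum of squares of elements of $V_{k-1}(\Omega^k)$.*

*Proof.* **Step 1: a quadratic that is nonnegative on a lattice.** Let $\omega_N\le(2\pi e/N)^{N/2}$ be the volume of the unit ball of $\Re^N$. By the Minkowski–Hlawka theorem [4, Chapter VI], there is a lattice $\Lambda\subset\Re^N$ of determinant at most $\omega_N$ whose nonzero vectors have length at least one. Its dual lattice $L$ has determinant at least $1/\omega_N$. The covering radius $\mu$ of $L$ satisfies $\omega_N\mu^N\ge\det L$, so $\mu\ge N/(2\pi e)$. Choose a point $z$ at distance $\mu$ from $L$. Then

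$$Q(s):=\|s-z\|^2-\mu^2\ge0\qquad(s\in L).$$

**Step 2: a signed measure on $L$.** Convolve a smooth radial function on $\Re^{3k}$ of sufficiently small support with itself, and normalize. This gives a smooth even function $F$ on $\Re$, depending only on $k$, with the following properties: $F(0)=1$, $F$ vanishes on $[1/(6k),\infty)$, and $F(\|\cdot\|)$ is positive definite on $\Re^{3k}$. On $\Re^N$ define

$$\varphi(\theta)=\sum_{\lambda\in\Lambda}e^{2\pi\mathrm i\langle z,\theta+\lambda\rangle}F(\|\theta+\lambda\|)=\sum_{s\in L}\nu(s)e^{2\pi\mathrm i\langle s,\theta\rangle}.$$

The function $\varphi$ is smooth and $\Lambda$-periodic, so its Fourier coefficients $\nu(s)$ decrease rapidly. Near the origin we have $F(\|\theta\|)=\sum_s\nu(s)e^{2\pi\mathrm i\langle s-z,\theta\rangle}$. Taking the value and the Laplacian at zero gives

$$\sum_{s\in L}\nu(s)Q(s)=-\frac{NF''(0)}{4\pi^2}-\mu^2<0,\tag{3.1}$$

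provided that $N$ is large in terms of $k$. Fix such an $N$.

We claim that

$$\sum_{s\in L}\nu(s)|u(s)|^2\ge0\tag{3.2}$$

whenever $u$ is a linear combination of at most $3k$ characters $e^{2\pi\mathrm i\langle s,\theta_a\rangle}$. Equivalently, the matrix $(\varphi(\theta_a-\theta_b))$ is positive semidefinite.

Join two frequencies if their distance modulo $\Lambda$ is less than $1/(6k)$. Entries between different components vanish. Within a component, choose representatives along a spanning tree. They form a set of diameter less than $1/2$, so only $\lambda=0$ contributes to $\varphi(\theta_a-\theta_b)$. They also lie in an affine space of dimension less than $3k$. The claim thus follows from the choice of $F$.

Inequality (3.2) also holds for

$$u(s)=\sum_{j=1}^{k}e^{2\pi\mathrm i\langle s,\theta_j\rangle}\big(\alpha_j+\langle b_j,s\rangle+\mathrm i\langle b'_j,s\rangle\big),\qquad\alpha_j\in\mathbb C,\ \ b_j,b_j'\in\Re^N.\tag{3.3}$$

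Indeed, replace each $\langle b,s\rangle$ by $(e^{\mathrm i\tau\langle b,s\rangle}-1)/(\mathrm i\tau)$, whose modulus is no larger. The result involves at most $3k$ characters, and dominated convergence applies as $\tau\to0$.

**Step 3: an invariant representation.** The function $f(x)=Q(x_1+\dots+x_k)$ on $L^k$ is nonnegative and is a sum of pairwise terms. Suppose that for every finite $\Omega\subset L$ its restriction is a sum of squares $\sum g^2$ with $g\in V_{k-1}(\Omega^k)$. Each such $g$ has vanishing *mixed differences*: taking one difference in each of the $k$ coordinates gives zero.

Let $\mathcal K$ be the set of real positive semidefinite kernels $K$ on $L^k$ such that $K(x,x)=f(x)$ and every $K(\cdot,x')$ has vanishing mixed differences. Since $|K(x,x')|^2\le f(x)f(x')$, this convex set is compact under pointwise convergence. It is nonempty, because the kernels $\sum g(x)g(x')$ obey the same bound and have a pointwise limit along a subsequence as $\Omega$ increases to $L$.

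The abelian group $H=\{h\in L^k\mid\sum_ih_i=0\}$ acts on $\mathcal K$ by translating both arguments. By the Markov–Kakutani theorem, some $K\in\mathcal K$ is invariant.

Realize $K$ as the Gram kernel of vectors $\Phi(x)$ spanning a separable complex Hilbert space. The mixed differences of $\Phi$ vanish, and $H$ acts by commuting unitaries $\Phi(x)\mapsto\Phi(x+h)$. By the spectral theorem, the space can be identified with an $L^2$ space on which these unitaries are multiplications. Put $g_\xi(x)=\Phi(x)(\xi)$. Only countably many relations are involved. Hence, for almost every $\xi$, the function $g_\xi$ has vanishing mixed differences and satisfies $g_\xi(x+h)=\chi(h)g_\xi(x)$ for a unitary character $\chi$ of $H$ depending on $\xi$.

As $H$ is a direct summand of $L^k$, we may extend $\chi$ to a unitary character $\prod_i\chi_i(x_i)$. Then

$$g_\xi(x)=u_\xi(x_1+\dots+x_k)\prod_i\chi_i(x_i),\qquad\int|u_\xi(s)|^2\,d\xi=Q(s),\tag{3.4}$$

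for some functions $u_\xi$ on $L$.

**Step 4: the form of $u_\xi$.** Let $T_a$ denote translation by $a$. The vanishing of mixed differences says that

$$\prod_{i=1}^k\big(\chi_i(a_i)T_{a_i}-1\big)u_\xi=0\qquad(a_1,\dots,a_k\in L).$$

So $u_\xi$ is annihilated by a product of $k$ maximal ideals of the group algebra $\mathbb C[L]$. By the Chinese remainder theorem, it is a sum of functions each annihilated by a power of one of these ideals. Consequently $u_\xi=\sum_j\psi_jP_j$, with at most $k$ distinct unitary characters $\psi_j$ and with polynomials $P_j$.

Suppose $u_\xi\ne0$, and let $t$ be the largest degree of the $P_j$. Average $|u_\xi|^2$ over the box $[-S,S]^N$ in a basis of $L$. The terms $|P_j|^2$ contribute $(c+o(1))S^{2t}$ with $c>0$. The terms with two distinct characters contribute $o(S^{2t})$, by summation by parts. The average of $Q$ is $O(S^2)$. Thus (3.4) and Fatou's lemma force $t\le1$ for almost every $\xi$.

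Almost every $u_\xi$ therefore has the form (3.3). Since $\sum_s|\nu(s)|Q(s)<\infty$, we may integrate (3.2) over $\xi$ and obtain $\sum_s\nu(s)Q(s)\ge0$. This contradicts (3.1). □

The gap in Theorem 3.1 may be tiny. A standard tensor power argument turns it into a graph with no $k$-clique that appears to have an arbitrarily large one.

**Lemma 3.2.** *Let $P\ge k\ge3$ and $\delta>0$. There are a finite set $\Sigma$, a graph $\Gamma$ on $[P]\times\Sigma$, and a pseudo-expectation $\tilde{\mathrm E}$ of order $k-1$ on $\Sigma^P$ such that:*

*(i) $\Gamma$ has no $k$-clique, and no two vertices with the same first coordinate are adjacent;*

*(ii) for $a\ne b$, the event that $(a,\sigma_a)$ and $(b,\sigma_b)$ are adjacent has probability at least $1-\delta$ under $\tilde{\mathrm E}$.*

*Proof.* Take $\Omega$ and $f$ from Theorem 3.1. The sums of squares of elements of $V_{k-1}(\Omega^k)$ form a closed convex cone, so a linear functional separates $f$ from it. Adding a small multiple of the uniform expectation and normalizing, we get a pseudo-expectation $\tilde{\mathrm E}_0$ of order $k-1$ with $\tilde{\mathrm E}_0f=-\gamma<0$.

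For every $k$-subset $J\subseteq[P]$, take $T$ copies of $(\Omega^k,\tilde{\mathrm E}_0)$, with coordinates indexed by $J$ in increasing order. The label $\sigma_a$ lists the coordinates indexed by $a$ in all copies. Thus $\Sigma=\Omega^{T\binom{P-1}{k-1}}$.

Let $\tilde{\mathrm E}$ be the tensor product of the functionals of all copies. A function of $k-1$ labels lies in the tensor product of the spaces $V_{k-1}(\Omega^k)$. A tensor product of positive semidefinite forms is positive semidefinite, so $\tilde{\mathrm E}$ has order $k-1$.

For $a<b$, join $(a,\sigma_a)$ and $(b,\sigma_b)$ if the following holds for every $J$ containing $a$ and $b$, say as its $i$-th and $j$-th elements: the mean of $f_{ij}$ over the $T$ copies belonging to $J$ is at most $\tilde{\mathrm E}_0f_{ij}+\gamma/k^2$. A $k$-clique would make the mean of $f$ at most $-\gamma+\binom k2\gamma/k^2<0$, which proves (i).

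On two labels, $\tilde{\mathrm E}$ is a true expectation under which the copies are independent. So (ii) holds for large $T$ by the law of large numbers. □

## 4 Relative Approximation Ratio of Semidefinite Relaxations

For an array $c\in\Sigma^{P\times m}$ and $K\in[m]^P$, write $c_K=(c_{1,K_1},\dots,c_{P,K_P})$. The next lemma follows the plan of Lee, Raghavendra and Steurer [12]: replace one factor by the square of a low-degree matrix polynomial, then restrict to random coordinates. Their exponent is about $k/2$ in the present notation. We need exactly $k$.

**Lemma 4.1.** *Fix $F:\Sigma^P\to[0,1]$ and a pseudo-expectation of order $k-1$ with $\tilde{\mathrm E}F<0$. Suppose that $A_c,B_K\in\mathcal S^M_+$ satisfy $F(c_K)=A_c\bullet B_K$ for all $c$ and $K$. Then $M=\Omega((m/\log m)^k)$.*

*Proof.* Throughout, $c$ and $K$ are uniform and independent, and we may assume $M\ge2$. Put $\gamma=-\tilde{\mathrm E}F$. Let $w$ be the density of $\tilde{\mathrm E}$ with respect to the uniform distribution, and let $C=\max|w|$. Note that $C\ge\gamma$.

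Restricting to the range of $\mathrm E_KB_K$ and changing basis, we arrange that $\mathrm E_KB_K=I$, with matrices of order at most $M$. Then $\operatorname{tr}A_c=\mathrm E_KF(c_K)\le1$ for every $c$. At least half of the $K$ satisfy $\operatorname{tr}B_K\le2M$. Put $B'_K=B_K$ for these, and $B'_K=0$ for the others. Define

$$H(c)=\mathrm E_K\,w(c_K)B'_K .$$

Then $-CI\preceq H(c)\preceq CI$ and $\mathrm E_c\,A_c\bullet H(c)\le-\gamma/2$. We also have $A_c\bullet H(c)\ge\min\{0,\lambda_{\min}(H(c))\}$. Hence $\lambda_{\min}(H(c))\le-\gamma/4$ with probability at least $\gamma/(4C)$.

Let $W=(I-H/C)^\ell$ and $\zeta=\mathrm E_c\operatorname{tr}W^2$. By the last observation,

$$\zeta\ge\frac\gamma{4C}\Big(1+\frac\gamma{4C}\Big)^{2\ell}.$$

The eigenvalues of $H$ exceeding $-\gamma/8$ contribute to $\zeta$ an amount $\zeta_1\le M(1+\gamma/(8C))^{2\ell}$. For a suitable $\ell=O(\log M)$ we thus have $\zeta_1\le\gamma\zeta/(32C)$, and so

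$$\mathrm E_c\operatorname{tr}(WHW)\le-\frac\gamma8(\zeta-\zeta_1)+C\zeta_1\le-\frac\gamma{16}\zeta.\tag{4.1}$$

Expand $W$ in a product orthonormal basis of the functions on $\Sigma^{P\times m}$, formed from a basis on $\Sigma$ that contains the constant $1$. This gives an orthogonal decomposition $W=\sum_SW_S$, where $W_S$ collects the basis functions that are nonconstant exactly in the coordinates $S$. Each term of $H$ involves one coordinate from each row. So $W_S=0$ unless $S$ has at most $\ell$ coordinates in each row.

Identify $K$ with $\{(a,K_a)\mid a\in[P]\}$, and let $U_K=\sum_{|S\cap K|\ge k}W_S$. For every $S$ with $W_S\neq0$,

$$\Pr_K(|S\cap K|\ge k)\le\binom Pk(\ell/m)^k .$$

Write $\|X\|_K^2=\operatorname{tr}(X^\top B'_KX)$. Since $\mathrm E_KB_K'\preceq I$ and $B'_K\preceq2MI$, we obtain

$$\mathrm E_{K,c}\|W\|_K^2\le\zeta,\qquad\mathrm E_{K,c}\|U_K\|_K^2\le\eta\zeta,\qquad\text{where }\eta=2M\binom Pk(\ell/m)^k .$$

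If $K$ and the coordinates of $c$ outside $K$ are fixed, the entries of $W-U_K$ belong to $V_{k-1}(\Sigma^P)$. Therefore $\mathrm E_{K,c}\,w(c_K)\|W-U_K\|_K^2\ge0$. By the Cauchy–Schwarz inequality,

$$\mathrm E_c\operatorname{tr}(WHW)=\mathrm E_{K,c}\,w(c_K)\|W\|^2_K\ge-C(2\sqrt\eta+\eta)\zeta .$$

Comparison with (4.1) bounds $\eta$ below by a positive constant. So $M(\log M)^k=\Omega(m^k)$, which gives the assertion. □

We also need a form of the Motzkin–Straus symmetrization [17] that can move weight between different simplices.

**Lemma 4.2.** *Consider a loopless graph with no $k$-clique on the $dn$ variables of (1.1). Let $q$ be the multi-quadratic form whose tensor entry is $1$ when the $2d$ indexed variables are pairwise adjacent, and $0$ otherwise. If $k>d$, then on the feasible set*

$$q\le\max\Big\{\prod_j(1-1/r_j)\ \Big|\ r_j\in\mathbb Z_{\ge1},\ \sum_jr_j\le k-1\Big\}.$$

*Proof.* Assume $q\ne0$, and maximize $q(x)\exp(-2\sum_{j,i}x^{(j)}_i)$ over the nonnegative orthant. The function $t^2e^{-2t}$ has its unique maximum on $[0,\infty)$ at $t=1$. Hence the maximizers are exactly the maximizers of $q$ on $\Delta_n\times\dots\times\Delta_n$. Choose one of minimal support.

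Suppose two variables in its support are nonadjacent. No monomial of $q$ contains both, or the square of either. Transferring weight between them therefore changes $q$ affinely and leaves the exponential unchanged. One of them can be made zero without loss, contrary to minimality.

So the support is a clique. If it has $r_j$ elements in block $j$, then $q(x)=\prod_j(1-\|x^{(j)}\|^2)\le\prod_j(1-1/r_j)$. □

**Theorem 4.3.** *Fix $d\ge1$ and $2^{-d}<\rho<1$. Every semidefinite relaxation of (1.1) with ratio $\rho$ has size*

$$\Omega\big((n/\log n)^{G(d,\rho)}\big).$$

*This holds even if the ratio is required only for tensors with entries in $\{0,-1\}$.*

*Proof.* Put $k=G(d,\rho)$. Since $\rho>2^{-d}$, we have $k\ge2d+1$. Let $\rho'$ be the maximum in Lemma 4.2. By the definition of $G$, the number $\beta=\rho'/\rho$ is less than $1$. Choose $R\ge k$ and $\delta>0$ with

$$(1-1/R)^d(1-2d^2\delta)>\beta .$$

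Apply Lemma 3.2 with $P=dR$, and divide $[P]$ into $d$ groups of $R$ positions.

*The instances.* Let $m=\lfloor n/R\rfloor$. Name $Rm$ variables of block $j$ by the pairs $(a,i)$, with $a$ in group $j$ and $i\in[m]$. Given $c\in\Sigma^{P\times m}$, join $(a,i)$ and $(b,i')$ when $(a,c_{a,i})$ and $(b,c_{b,i'})$ are adjacent in $\Gamma$. The remaining variables are isolated. This graph has no $k$-clique.

Let $q_c$ be its form from Lemma 4.2, and let $\mathcal A_c$ be the tensor of $-q_c$. Then $p^{\min}_{\mathcal A_c}\ge-\rho'$. Also $p^{\max}_{\mathcal A_c}=0$, attained at the vertices of the feasible set. A relaxation with ratio $\rho$ consequently has

$$v_{\mathcal A_c}\ge-\beta\qquad\text{for every }c.\tag{4.2}$$

*The feasible points.* For $K\in[m]^P$, let $x_K$ give weight $1/R$ to each variable $(a,K_a)$. Then

$$\beta-q_c(x_K)=F(c_K)$$

for a function $F:\Sigma^P\to[0,1]$ that does not depend on $n$.

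The value $q_c(x_K)$ is the probability that two independent uniform positions from each group, labeled by $c_K$, give $2d$ pairwise adjacent vertices of $\Gamma$. The positions are distinct with probability $(1-1/R)^d$. On any $2d\le k-1$ positions, $\tilde{\mathrm E}$ is a true expectation, so the union bound applies. It follows that

$$\tilde{\mathrm E}F\le\beta-(1-1/R)^d(1-2d^2\delta)<0 .$$

*The factorization.* We use the usual duality argument (cf. [8]). Let the relaxation have size $M$. The range of a feasible matrix of maximum rank contains the ranges of all feasible matrices. After restricting to it, the relaxation has a positive definite feasible point. By (4.2) and strong duality, there are $C_c\succeq0$ with

$$\mathcal A_c\bullet\Pi(Y)-v_{\mathcal A_c}=C_c\bullet Y$$

for all feasible $Y$. Choose a feasible $Y_K$ with $\Pi(Y_K)=Z(x_K)$. Then

$$F(c_K)=C_c\bullet Y_K+(v_{\mathcal A_c}+\beta)\cdot1 .$$

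By (4.2), this is a positive semidefinite factorization of order at most $M+1$. Lemma 4.1 now gives the result. □

Combining the two bounds, we obtain the main result for StBQP.

**Theorem 4.4.** *Let $d=2$, fix an integer $D\ge4$, and define $\rho_D$ as in (1.2).*

*(i) A linear relaxation of size $3n^D$ has ratio $\rho_D$, and a feasible pair with this ratio is obtained from it in polynomial time.*

*(ii) For every fixed $\rho>\rho_D$, every semidefinite relaxation with ratio $\rho$ has size $\Omega((n/\log n)^{D+1})$.*

*Proof.* Part (i) is Theorem 2.2 with $r=\lfloor D/2\rfloor$ and $s=\lceil D/2\rceil$. For (ii) we may assume $\rho<1$. The balanced choice maximizes $(1-1/r)(1-1/s)$ subject to $r+s\le D$, so $G(2,\rho)\ge D+1$. Since $\rho>\rho_D\ge1/4$, Theorem 4.3 applies. □

**Example 4.5.** The first optimal ratios are as follows.

| Size | $O(n^4)$ | $O(n^5)$ | $O(n^6)$ | $O(n^7)$ | $O(n^8)$ |
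|---|---|---|---|---|---|
| Ratio certified by the relaxation of [13] | $1/5$ | $2/7$ | $2/5$ | $6/13$ | $9/17$ |
| Best ratio of any semidefinite relaxation | $1/4$ | $1/3$ | $4/9$ | $1/2$ | $9/16$ |

For instance, a linear program of size $3n^7$ has ratio $1/2$, and no semidefinite relaxation of size $O(n^{7.99})$ has a larger constant ratio.

**Remark 4.6.** Proposition 2.3 and Theorem 4.3 also match when $d=1$. For the standard quadratic problem and a fixed integer $r\ge3$, the least size of a semidefinite relaxation with ratio $1-1/r$ is $n^r$, up to a factor $O(\log^rn)$. So the linear hierarchy of Bomze and de Klerk [2] has the optimal exponent among all semidefinite relaxations.

## 5 Approximation Solutions by Fast Matrix Multiplication

Theorem 4.4 concerns relaxations, and an algorithm of another kind can do better. It is enough to apply the triangle method of Nešetřil and Poljak [18] to one of the two simplices. Let $\omega\in[2,3)$ be any number such that matrices of order $N$ can be multiplied in $O(N^\omega)$ operations. One may take $\omega=2.38$ [6].

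**Proposition 5.1.** *For fixed $0<\varepsilon<1$, a feasible pair of StBQP with ratio $1-\varepsilon$ can be found in $O(n^\tau)$ arithmetic operations, where*

$$\tau=\frac{(1+\sqrt{\omega/3})^2}\varepsilon+4 .$$

*Proof.* Put $a=\sqrt{\omega/3}$, $r=\lceil(1+a)/\varepsilon\rceil$, $t=\lceil(1+1/a)/(3\varepsilon)\rceil$ and $s=3t$. Then $1/r+1/s\le\varepsilon$ and $r+\omega t\le\tau$. Write $\Delta=p^{\max}_{\mathcal A}-p^{\min}_{\mathcal A}$. By Theorem 2.2, the grids with denominators $r$ and $s$ contain a pair with ratio $1-\varepsilon+1/(rs)$. It is therefore enough to minimize over these grids within $\Delta/(rs)$.

Enumerate the at most $n^r$ grid points $x$. For each, form in $O(n^2)$ operations the symmetric matrix $B$ with $y^\top By=p_{\mathcal A}(x,y)$. Its entries lie in an interval of length $3\Delta$, because

$$b_{kl}=2p_{\mathcal A}\Big(x,\frac{e_k+e_l}2\Big)-\frac{p_{\mathcal A}(x,e_k)+p_{\mathcal A}(x,e_l)}2 .$$

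If the entries are all equal, every $y$ is optimal. Otherwise, rescale them affinely so that the smallest is $0$ and the largest is $3rs$, and round down to integers $\bar b_{kl}$. A grid minimizer for $\bar B$ is within $\Delta/(rs)$ of the grid minimum for $B$.

For $I,J\in[n]^t$, let

$$w(I,J)=\sum_{k,l\in I}\bar b_{kl}+2\sum_{k\in I,\,l\in J}\bar b_{kl},$$

counting with multiplicity. The empirical point $y$ of $(I,J,K)$ satisfies $s^2y^\top\bar By=w(I,J)+w(J,K)+w(K,I)$. The weights take only $O(1)$ values. For each triple of values, one product of $0$–$1$ matrices of order $n^t$ decides whether it occurs, and a scan then finds a witness. The total cost is $O(n^{r+\omega t})$. □

**Corollary 5.2.** *For fixed $0<\varepsilon<3/4$, StBQP can be solved to ratio $1-\varepsilon$ in $O(n^{3.58/\varepsilon+4})$ arithmetic operations. Every semidefinite relaxation with this ratio has size $\Omega(n^{4/\varepsilon-2})$.*

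*Proof.* Take $\omega=2.38$ in Proposition 5.1. By (1.3), $G(2,1-\varepsilon)\ge2(1+\sqrt{1-\varepsilon})/\varepsilon>4/\varepsilon-2$, so Theorem 4.3 gives the second statement. □

## 6 Final Remarks

For StBQP with simplices of equal dimension, the best constant ratio of semidefinite relaxations is now known at every polynomial size from $n^4$ on, and semidefinite constraints do not improve on linear ones. For $d\ge3$ the optimal exponent is $d^2/\varepsilon+O_d(1)$, but its exact value between $G$ and $G+d(d+1)$ remains open. We also do not know whether the logarithms in Theorem 4.3 are needed. Its implied constant is not explicit, because Theorem 3.1 uses compactness.

We do not claim that the running time in Section 5 is optimal. The bound $9/4$ on the matrix multiplication exponent announced in [19] would replace $3.58$ by $3.49$, and the recent clique and hyperclique algorithms mentioned in [20] may give further savings.
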